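# Expected Shortfall Regression for Sums of Independent Risks: The Minimax Rate and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive expected shortfall (ES) regression assumes that the conditional quantile and ES are additive. Because of diversification, this generally fails when the response is a sum of independent risks. We study a bounded response made of $s$ conditionally independent risks and a fixed number of independent common shocks with additive loadings. Each risk has an unknown law that depends smoothly on one of $p$ covariates, and the sum of the smoothness norms is bounded. We show that ES can still be estimated at the minimax rate of sparse additive mean regression, with no condition on the design or on the conditional density. With two derivatives, fixed $s$ and $p\ge n$, the rate is $n^{-2/5}+(\log p/n)^{1/2}$.

We then determine what can be computed when there are no common shocks. For two derivatives, fixed $s$, polynomially large $p$ and uniform covariates, a polynomial-time estimator attains the exponent $\min\{2/5,2/s\}$. Under the noisy XOR conjecture, none attains a larger one. If the degree of the running time may not grow with $s$, a Lasso estimator attains the rate $1/\log n$ for polynomially large $p$. Under the sparse noisy parity conjecture, this is optimal at $p=n$. Both computational lower bounds hold even when the conditional quantile is a known constant.

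**Keywords:** expected shortfall; additive models; diversification; characteristic function; minimax rate; computational lower bound.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X=(X^1,\dots,X^p)\in[0,1]^p$ and $p$ may far exceed $n$. Write $\mathcal Q_\tau(x)$ for the conditional $\tau$-quantile of $Y$. The conditional expected shortfall is
$$\mathcal S_\tau(x)=\frac1\tau\int_0^\tau \mathcal Q_u(x)\,du .$$

The two-step method of [3] estimates $\mathcal Q_\tau$ and then regresses an orthogonalized response on $X$. It was developed for linear models in [14] and [31]. Honda and Peng [16] extended it to the case where $\mathcal Q_\tau$ and $\mathcal S_\tau$ are both sums of $s$ twice differentiable univariate functions. Under density and restricted eigenvalue conditions, their group Lasso has squared error $O_p(sn^{-4/5}\log p)$. Additivity thus gives them a univariate exponent and a tractable algorithm.

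For the mean, an additive response has an additive regression function. For ES it need not. Let $Y=-(D_1+D_2)/2$, where the $D_j$ are conditionally independent default indicators with probabilities $x_j$. On the region $x_1x_2<\tau<x_1+x_2-x_1x_2$,
$$\mathcal S_\tau(x)=-\frac12-\frac{x_1x_2}{2\tau},$$
and $\mathcal Q_\tau$ jumps at the boundary of this region. For uniform covariates, no additive fit is consistent.

We ask which of the two benefits survives when additivity is imposed on the risks themselves. Our model is
$$Y=U_0+\sum_{j\in S}U_j+\sum_{q=1}^r\sigma_q(X)V_q,\qquad \sigma_q(x)=\sum_{j\in S}\sigma_{qj}(x_j).\tag{1}$$
The $U_j$ and $V_q$ are independent given $X$, and the law of $U_j$ depends only on $X^j$. All these laws, the loadings $\sigma_q$ and the set $S$ of size at most $s$ are unknown. Model (1) covers portfolios of independent credit or insurance losses. It also covers additive location-scale models, such as those simulated in [16]. It does not contain every law allowed in [16], where only one level $\tau$ is restricted.

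For bounded responses with two derivatives and bounded total smoothness norm, our results are as follows.

1. **The statistical benefit survives.** For $p\ge n$ and $\log p\le n$, the minimax squared error is of exact order
$$\min\Big\{s^{3/5}n^{-4/5}+\frac{s\log p}{n},\ \sqrt{\frac{\log p}{n}}\Big\}.$$
The upper bound holds for every design and allows discrete responses.

2. **The computational benefit is lost beyond five risks.** Let $r=0$, let $s$ be fixed, and let $X$ be uniform with $p$ polynomial in $n$. Under the noisy XOR conjecture, the best exponent attainable in polynomial time is exactly $\min\{2/5,2/s\}$.

3. **Methods that scale with $s$ converge logarithmically.** Let $r=0$ and $p=n$, and let the degree of the running time be independent of $s$. Under the sparse noisy parity conjecture, the best rate is $1/\log n$. It is $1/\log^3n$ if the conditional density has a bounded derivative, as in [16].

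Other recent work on ES regression also places its structure on the regression functions. See [29] for compositional models and [19] for an optimization approach to linear ES regression. Rates for sparse additive mean regression are given in [22], [30] and [25]. Independent random coefficients go back to [5], and that literature mainly estimates the law of the coefficients; see [15]. Conditional densities are estimated in [17] for linear mixtures with Gaussian noise. We know of no earlier minimax or computational theory for ES in model (1).

Several of our tools are borrowed.

- Fourier methods for sums of independent variables, without covariates, appear in [9].
- Our random rounding combines Maurey's argument [21] with randomized multilevel sums [23]. We use it within complexity regularization [4].
- The spectral step follows the unfolding idea of [20]. The link between tensor completion and XOR is from [2].
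- Additivity of exponential premiums over independent risks is classical [13].
- Statistical lower bounds by reduction follow [6]. Hiding a signal in a lattice under a smooth envelope is an idea of [10] and [7].

The main new construction spreads such a hidden signal over independent summands, each depending on one covariate. The signal then changes ES but leaves the quantile fixed.

Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 proves the theorems, and Section 5 concludes. The lemmas are proved in the Appendix.

We write $p_n=p\vee n$, $\mathrm i=\sqrt{-1}$ and $\|g\|_{C^a}=\max_{0\le b\le a}\|g^{(b)}\|_\infty$, and we take $n\ge4$. The symbol $\|\cdot\|$ denotes the $L_2(P_X)$ norm of a function, the Euclidean norm of a vector, or the operator norm of a matrix. The nearest point to $z$ in $\{|z|\le t\}$ is $[z]_t$. Positive constants $c,C$ may change from line to line.

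## 2 Estimation of expected shortfall

Let the integer $\nu\ge1$ be the smoothness index, and suppose that $|Y|\le1$. By [24],
$$\tau\mathcal S_\tau(x)=\max_{|t|\le1}\big\{\tau t-\mathrm E[(t-Y)_+\mid X=x]\big\}.\tag{2}$$
Fix a $2\pi$-periodic function $h$ that equals $u_+$ on $[-2,2]$ and is smooth outside $2\pi\mathbb Z$. Its Fourier coefficients satisfy $|h_k|\le C/k^2$ for $k\ne0$. The expectation in (2) is therefore determined by
$$\varphi_k(x):=\mathrm E[e^{\mathrm ikY}\mid X=x]=\mathrm Ee^{\mathrm ikU_0}\prod_{j\in S}\varphi_{jk}(x_j)\prod_{q=1}^r\chi_q(k\sigma_q(x)).\tag{3}$$
Here $\varphi_{jk}(x_j)=\mathrm E[e^{\mathrm ikU_j}\mid X^j=x_j]$, and $\chi_q$ is the characteristic function of $V_q$.

Given estimates $\widehat\varphi_k$ for $1\le k<2K$, put $\widehat\varphi_0=1$, $\widehat\varphi_{-k}=\overline{\widehat\varphi_k}$ and
$$\widehat{\mathcal S}_\tau(x)=\frac1\tau\max_{t\in n^{-1}\mathbb Z\cap[-1,1]}\Big\{\tau t-\sum_{|k|<2K}\min\Big(1,2-\frac{|k|}K\Big)h_ke^{\mathrm ikt}\,\overline{\widehat\varphi_k(x)}\Big\}.\tag{4}$$
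No quantile regression is needed. We use three choices of $\widehat\varphi_k$.

**The product estimator.** Take $K=n$. A *scheme* is one of the two pairs
$$(a,\lambda)=(\nu,\sqrt n),\qquad (a,\lambda)=(1,\sqrt{n/\log p_n}).$$
Let $\mathcal N_l$ be a $2^{-al}$-net, in the supremum norm, of the unit ball of complex $C^a[0,1]$. We may take $\mathcal N_0=\{0\}$ and $\log|\mathcal N_l|\le C2^l$ by [18]. A *block* is a function
$$d=\sum_{l\in\Lambda}\frac{A}{\pi_l}(u_l-u_l'),\qquad \pi_l=1\wedge\lambda A2^{-l(a+1/2)},$$
where $\Lambda\subset\{1,2,\dots\}$ is finite and nonempty, $u_l\in\mathcal N_l$, $u_l'\in\mathcal N_{l-1}$, and $pA\in\{1,\dots,2pk^\nu\}$.

A candidate at frequency $k$ has the form
$$f(x)=c_0\Big[\prod_{j\in T_0}\{1+d_j(x_j)\}\Big]_1\ \prod_{q=1}^r\widetilde\chi_q\Big(\Big[\operatorname{Re}\sum_{j\in T_q}d_{qj}(x_j)\Big]_k\Big).\tag{5}$$
The sets $T_q\subset\{1,\dots,p\}$ are arbitrary, and all blocks come from one scheme. The number $c_0$ lies in a $1/n$-net inside the unit disc. Each $\widetilde\chi_q$ lies in an $n^{-\nu/(2\nu+1)}$-net, for the supremum norm on $[-k,k]$, inside the set of characteristic functions of laws on $[-1,1]$. By [18], both nets can be taken with log-cardinality at most $Ckn^{1/(2\nu+1)}$. Set
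$$\operatorname{len}(f)=C_1\Big\{kn^{1/(2\nu+1)}+\sum_{\text{blocks of }f}\Big(\log p_n+\sum_{l\in\Lambda}2^l\Big)\Big\}.$$
For large constants $C_0$ and $C_1$, let $\widehat\varphi_k$ minimize
$$\frac1n\sum_{i=1}^n|e^{\mathrm ikY_i}-f(X_i)|^2+\frac{C_0\operatorname{len}(f)}n.\tag{6}$$
This estimator does not use $s$. It is not a polynomial-time procedure.

**The spectral estimator** (for $r=0$, uniform $X$ and fixed $s\ge2$). Take $K=\lfloor(n^{2/s}+1)/2\rfloor$ and split the sample into four nearly equal parts. For $k<2K$, let $J\ge0$ be the largest integer with $2^J\le(n/k^{s/2})^{1/(2\nu+1)}$.

Let $\mathbb V_l$ be the space of piecewise polynomials of degree less than $\nu$ on $k2^l$ equal intervals. Put $\mathbb W_0=\mathbb V_0$ and $\mathbb W_l=\mathbb V_l\ominus\mathbb V_{l-1}$. For a set $T'$ of coordinates, define
$$\mathbb H(T')=\bigoplus_{\sum_jl_j\le J}\ \bigotimes_{j\in T'}\mathbb W_{l_j},\qquad \mathbb H(\emptyset)=\mathbb C .$$
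Partition each set $T$ of $s$ coordinates into $T_1,T_2,T_3$ with $|T_1|=|T_2|=\lfloor s/2\rfloor$, and proceed as follows.

1. Let the vectors $\phi$ and $\psi$ list real orthonormal bases of $\mathbb H(T_1)$ and $\mathbb H(T\setminus T_1)$. Let $\widehat A_1$ and $\widehat A_2$ be the averages of $e^{\mathrm ikY}\phi(X)\psi(X)^T$ over the first and second parts of the sample.
2. Let $\widehat u$ be a leading unit left singular vector of $\widehat A_1\widehat A_2^*$, and put $\widehat g_1=\phi^T\widehat u$. Define $\widehat g_2$ in the same way, with $T_2$ in place of $T_1$.
3. Estimate the projection of $\varphi_k$ on $\widehat g_1\otimes\widehat g_2\otimes\mathbb H(T_3)$ by empirical coefficients from the third part. Then apply $[\,\cdot\,]_1$.

Finally, choose among these $\binom ps$ fits by least squares on the fourth part.

**The Lasso estimator** (for $r=0$). For an integer $q\ge1$, the function $M_q(x)=\mathrm E[e^{qY}\mid X=x]$ has an additive logarithm. Let $\Psi_q'$ equal $e^u$ on $[-q,q]$ and continue along its tangent lines outside this interval. Minimize, to accuracy $1/n$,
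$$\frac1n\sum_{i=1}^n\{\Psi_q(\eta_\beta(X_i))-e^{qY_i}\eta_\beta(X_i)\},\qquad \eta_\beta(x)=\beta_0+\sum_{j\le p}\sum_{l\le n}\beta_{jl}I\{x_j\ge l/n\},\tag{7}$$
subject to $\|\beta\|_1\le2qe^{2q}$. Put $\widehat M_q=\Psi_q'(\eta_{\widehat\beta})$, $\widehat M_0=1$ and
$$\widehat\varphi_k=e^{\mathrm ik}\sum_{l=0}^{J_0}\binom{\mathrm ik}{l}\sum_{q=0}^l\binom lq(-1)^{l-q}e^{-q}\widehat M_q .\tag{8}$$
Here $J_0=\lfloor c_1\log n\rfloor$ and $K=\lceil c_2\log n\rceil$, with small constants chosen in the proof.

## 3 Theoretical results

**Assumption A1.** Model (1) holds with $|S|\le s$, where $1\le s\le p$. Given $X$, all the $U_j$ and $V_q$ are independent. The conditional law of $U_j$, $j\in S$, depends only on $X^j$. The variables $U_0$ and $V_q$ are independent of $X$.

The next assumption bounds the sum of the smoothness norms, as Assumption A2 of [16] does. The bound 1 fixes the unit of $Y$.

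**Assumption A2.** We have $|V_q|\le1$ and $|U_j|\le L_j$, where
$$L_0+\sum_{j\in S}L_j+\sum_{q,j}\|\sigma_{qj}\|_{C^\nu}\le1 .$$
For $j\in S$, $1\le a\le\nu$ and every smooth $\psi:[-1,1]\to\mathbb C$ with $\psi(0)=0$,
$$\big\|\mathrm E[\psi(U_j)\mid X^j=\cdot\,]\big\|_{C^a}\le L_j\|\psi\|_{C^a}.\tag{9}$$

By the chain rule, (9) holds if $U_j=G_j(X^j)$ for a random function $G_j$, independent of $X$, with $\|G_j\|_{C^\nu}\le c_\nu L_j$. It also holds if $U_j=-L_jD_j$ and the probability of the default indicator $D_j$ has $C^\nu$ norm at most 1.

**Assumption A3($\gamma$).** For $\gamma=1$ nothing is assumed. For an integer $\gamma\ge2$, the conditional density exists and has $C^{\gamma-2}(\mathbb R)$ norm at most $B$ for every $x$.

Let $\mathcal P(s,r)$ be the class of laws satisfying A1 and A2. Let $\mathcal P_\gamma(s)$ be the subclass with $r=0$ that satisfies A3($\gamma$). Let $\mathcal U_\gamma(s)$ be the further subclass with $X$ uniform on $[0,1]^p$. We use the risks
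$$R=\Big\{\mathrm E\int\sup_{0<\tau<1}\tau^2|\widehat{\mathcal S}_\tau-\mathcal S_\tau|^2\,dP_X\Big\}^{1/2},\qquad R_\tau=\{\mathrm E\|\widehat{\mathcal S}_\tau-\mathcal S_\tau\|^2\}^{1/2}\le R/\tau .$$
Upper bounds are stated for $R$ and lower bounds for $R_\tau$. Define
$$\rho_n^2=\min\Big\{s^{\frac{2\nu-1}{2\nu+1}}n^{-\frac{2\nu}{2\nu+1}}+\frac{s\log p_n}n,\ \sqrt{\frac{\log p_n}n}\Big\}.$$

**Theorem 1.**

*(1) The product estimator satisfies $\sup_{\mathcal P(s,r)}R\le C\rho_n$, where $C$ depends only on $\nu$ and $r$.*

*(2) Fix $\tau$ and let $n$ be large. Every estimator satisfies $\sup_{\mathcal U_1(s)}R_\tau\ge cn^{-\nu/(2\nu+1)}$. If $p\ge n$ and $\log p\le n$, it also satisfies $\sup_{\mathcal U_1(s)}R_\tau\ge c\rho_n$. Here $c$ depends only on $\nu$.*

The lower bound uses only additive location models with known noise. Hence the unknown laws of all the risks cost at most a constant factor.

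**Remark 1.** Suppose that $U_0$ and the $V_q$ are only sub-exponential. Condition each of them on having modulus at most $C\log n$. This preserves A1, changes the law of the sample by $O(n^{-2})$ in total variation, and changes $\tau\mathcal S_\tau$ by $O(n^{-1})$ uniformly. Applying Theorem 1 to $Y/(C'\log n)$ gives $R\le C\rho_n\log n$. This covers the Gaussian location-scale designs of [16].

We next give the guarantees for the two efficient estimators.

**Theorem 2.**

*(1) Fix $s\ge2$. The spectral estimator runs in time $O(p^sn^C)$, and*
$$\sup_{\mathcal U_1(s)}R\le C(\log n)^C\,n^{-\min\{\nu/(2\nu+1),\,2/s\}}+C\sqrt{\log p_n/n},$$
*where $C$ depends only on $s$ and $\nu$.*

*(2) Suppose that $\log p\le\sqrt n$. The Lasso estimator runs in time polynomial in $n$ and $p$, independently of $s$, and*
$$\sup_{\mathcal P_\gamma(p)}R\le C(\log n)^{-\gamma},$$
*where $C$ depends only on $\gamma$ and $B$.*

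For the converse, an estimator is a randomized algorithm that receives the sample and a point $x$ and returns $\widehat{\mathcal S}_\tau(x)$. Real numbers are read to polynomially many bits.

We need two standard conjectures. In both, an example consists of a uniformly random input and a sign, which agrees with a target function of the input with probability $3/4$. To *predict* is to output the target at a fresh input with probability tending to one, uniformly over the targets.

**Conjecture C1 (noisy XOR).** Fix $s\ge3$ and $\beta<s/2$. The input is $I\in\{1,\dots,M\}^s$, and the target is $\prod_{j\le s}z_{jI_j}$ for unknown signs $z_{jl}$. No algorithm predicts from $M^\beta$ examples in time polynomial in $M$.

**Conjecture C2 (sparse noisy parity).** The input is $b\in\{\pm1\}^p$, and the target is $\prod_{j\in S}b_j$ for an unknown set $S$ of size $s$. There is no constant $D$ such that, for every fixed $s$, some algorithm predicts in time $O(p^D)$.

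See [1], [2] and [12] for C1, and [11] and [28] for C2. The usual testing forms imply these statements, since a predictor can be checked on held-out examples.

**Theorem 3.** *Fix $\nu$, $\gamma$ and $\tau$, and let $B$ be large enough, depending only on $\gamma$ and $\tau$.*

*(1) Assume C1. Fix $s\ge3$ and let $s\le p\le n^C$. No polynomial-time estimator satisfies $\sup_{\mathcal U_\gamma(s)}R_\tau=O(n^{-\alpha})$ with $\alpha>2\gamma/s$.*

*(2) Assume C2 and let $p=n$. Take any estimators, one for each $s$, with running times $O(n^D)$, where $D$ does not depend on $s$. Then for some fixed $s$,*
$$\limsup_{n\to\infty}\ (\log n)^\gamma\sup_{\mathcal U_\gamma(s)}R_\tau>0 .$$

*Both statements remain true for the subclass in which $\mathcal Q_\tau\equiv0$ and the conditional density is at least a constant $c_\tau>0$ on $[-1/8,1/8]$.*

For $\gamma=3$, the hard laws satisfy the density condition of [16], have independent covariates and have a known quantile. The difficulty therefore lies entirely in the ES step.

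Theorem 3(2) matches Theorem 2(2) for every $\gamma$. For $\gamma=1$, Theorems 1, 2(1) and 3(1) give the following.

**Corollary 1.** *Assume C1, fix $s\ge3$ and $\tau$, and let $s\le p\le n^C$. Consider the exponents $\alpha$ for which $\sup_{\mathcal U_1(s)}R_\tau=O(n^{-\alpha})$ is attainable. Their supremum is $\nu/(2\nu+1)$ over all estimators, and $\min\{\nu/(2\nu+1),2/s\}$ over polynomial-time estimators. For $\nu=2$, the two differ exactly when $s\ge6$.*

## 4 Proofs

The first lemma reduces ES regression to regression of characteristic functions.

**Lemma 1.** *If $|Y|\le1$ and A3($\gamma$) holds, the estimator (4) satisfies*
$$R\le C\Big\{K^{-\gamma}+n^{-1}+\sum_{1\le k<2K}k^{-2}(\mathrm E\|\widehat\varphi_k-\varphi_k\|^2)^{1/2}\Big\}.$$

**Lemma 2.** *Consider a countable family of functions with $|f|\le1$ and $\sum_fe^{-\operatorname{len}(f)}\le1$. If $C_0$ is large enough, the minimizer $\widehat f$ of (6) satisfies*
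$$\mathrm E\|\widehat f-\varphi_k\|^2\le C\inf_f\Big\{\|f-\varphi_k\|^2+\frac{\operatorname{len}(f)+1}n\Big\}.$$

The next lemma rounds a smooth function without bias. Independent rounding errors then add in mean square at every point $x$. This is why no design condition is needed.

**Lemma 3.** *Fix a scheme $(a,\lambda)$ and an allowed amplitude $A$, and put $\theta(t)=\min\{t,t^{2/(2a+1)}\}$. If $\|g\|_{C^a}\le A$, there is a random function $d$, equal to zero (with $\Lambda=\emptyset$) or to a block, such that for every $x$,*
$$\mathrm Ed(x)=g(x),\qquad \lambda^2\,\mathrm E|d(x)-g(x)|^2+\mathrm E\sum_{l\in\Lambda}2^l\le C\theta(\lambda A),\qquad \mathrm P(\Lambda\ne\emptyset)\le C\lambda A .$$

**Proof of Theorem 1(1).** We first check the summability condition of Lemma 2. A block has at most $p_n^C$ choices of position in (5), coordinate and amplitude. At level $l$ it has at most $e^{C2^l}$ choices of net elements. For large $C_1$, the total weight of all single blocks is thus at most $1/2$, and that of all finite lists of blocks is at most 2. The first term of $\operatorname{len}$ pays for this factor, the scheme, $c_0$ and the $\widetilde\chi_q$.

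Fix $k$ and a scheme. By (9), $\|\varphi_{jk}-1\|_{C^a}\le L_jk^a$. Apply Lemma 3 independently to the functions $\varphi_{jk}-1$ and $k\sigma_{qj}$, $j\in S$. For each function, take $A$ to be the smallest positive multiple of $1/p$ that bounds its $C^a$ norm. There are at most $(r+1)s$ such functions, and their amplitudes satisfy $\sum A\le Ck^a$. Put $v=\lambda^{-2}\sum\theta(\lambda A)$.

Fix $x$, and let $v_j$ be the variance of $d_j(x_j)$. By independence and $|\varphi_{jk}|\le1$,
$$\mathrm E\Big|\prod_j(1+d_j)-\prod_j\varphi_{jk}\Big|^2=\prod_j(|\varphi_{jk}|^2+v_j)-\prod_j|\varphi_{jk}|^2\le e^{Cv}-1 .$$
After projection onto the unit disc, the mean squared error is at most $\min(4,e^{Cv}-1)\le C'v$. Similarly, $\mathrm E|\sum_jd_{qj}-k\sigma_q|^2\le Cv$.

Choose $c_0$ and the $\widetilde\chi_q$ nearest to their counterparts in (3). Each $\chi_q$ is 1-Lipschitz, and all factors have modulus at most 1. The resulting random candidate $f$ therefore satisfies
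$$\mathrm E\Big\{\|f-\varphi_k\|^2+\frac{\operatorname{len}(f)}n\Big\}\le C\Big\{kn^{-\frac{2\nu}{2\nu+1}}+v+\frac{\log p_n}n\sum(1\wedge\lambda A)\Big\},\tag{10}$$
where we used $\lambda^2\le n$.

In the first scheme, Hölder's inequality gives
$$v\le Cn^{-1}s^{\frac{2\nu-1}{2\nu+1}}(\sqrt n\,k^\nu)^{\frac2{2\nu+1}}\le Ck\,s^{\frac{2\nu-1}{2\nu+1}}n^{-\frac{2\nu}{2\nu+1}},$$
and the last term of (10) is at most $Cs\log p_n/n$. In the second scheme, the last two terms are at most
$$Ck\Big(\frac1\lambda+\frac{\lambda\log p_n}n\Big)=2Ck\sqrt{\frac{\log p_n}n}.$$
Since $\rho_n^2\ge n^{-2\nu/(2\nu+1)}$, Lemma 2 gives $\mathrm E\|\widehat\varphi_k-\varphi_k\|^2\le Ck\rho_n^2$. The claim follows from Lemma 1 with $\gamma=1$, because $\sum k^{-3/2}<\infty$. □

**Proof of Theorem 1(2).** Let $X$ be uniform and $Y=g(X)+U_0$. Let $U_0$ have density $f=f_1^2$, where $f_1$ is smooth and supported in $[-1/2,1/2]$. Then $\mathcal S_\tau-g$ is a known constant.

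Fix a smooth nonzero function $\zeta$ supported in $(0,1)$ with integral zero. Consider
$$g(x)=\vartheta\sum_{j\in T}\sum_{l=1}^mz_{jl}\,\zeta(mx_j-l+1),\qquad |T|=s',\quad z_{jl}=\pm1 .$$
Assumption A2 holds when $s'\vartheta m^\nu$ is small. Put $\varepsilon^2=s'\vartheta^2$, which is then small too. The $s'$ summands are independent and centered, so $\mathrm Eg^2\le C\varepsilon^2$ and $\mathrm Eg^4\le C\varepsilon^4$.

Let $f_*=(1-\varepsilon^2)f+\varepsilon^2/2$ on $[-1,1]$. We have $f_*\ge(f+\varepsilon^2)/2$ and $\{f(y-t)-f(y)\}^2\le Ct^2\{f(y)+t^2\}$. Hence
$$\mathrm{KL}\big(f(\cdot-t),f_*\big)\le\chi^2\big(f(\cdot-t),f_*\big)\le C(t^2+t^4/\varepsilon^2+\varepsilon^2),\qquad |t|\le1/2 .$$
For any prior on such functions $g$, the mutual information between $g$ and the sample is thus at most $Cn\varepsilon^2$.

Take $s'=s\wedge\lfloor\sqrt{n/\log p}\rfloor$. The Varshamov–Gilbert argument gives two families with pairwise $L_2$ distances at least a constant times $\varepsilon$.

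(a) Fix $T$ and vary $z$, with $m=\lceil(n/s'^2)^{1/(2\nu+1)}\rceil$ and $\vartheta=c'\sqrt{m/n}$. The log-cardinality is at least $cs'm$.

(b) Put $m=1$ and $z\equiv1$ and vary $T$, with $\vartheta=c'\sqrt{\log p/n}$. Since $s'\le\sqrt p$, the log-cardinality is at least $cs'\log p$.

In both cases $s'\vartheta m^\nu\le Cc'$. For small $c'$, Fano's inequality [27] gives $\sup R_\tau^2\ge c(s'm+s'\log p)/n\ge c\rho_n^2$. Family (a) with $s'=1$ is available for every $p$ and gives the first assertion. □

For the spectral estimator, $\lesssim$ hides constants and powers of $\log n$ that depend on $s$ and $\nu$. Put $e_k=(k^{s/2}/n)^{\nu/(2\nu+1)}$. Let $P_1,P_2,P_3$ be the orthogonal projections of $L_2([0,1]^T)$ that act on the variables in $T_1,T_2,T_3$ and project them onto $\widehat g_1$, $\widehat g_2$ and $\mathbb H(T_3)$, respectively.

**Lemma 4.** *On $\mathcal U_1(s)$, if $T\supset S$, then $\mathrm E\|(I-P_b)\varphi_k\|^2\lesssim e_k^2$ for $b=1,2,3$.*

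**Proof of Theorem 2(1).** Take $T\supset S$. By Lemma 4, $\mathrm E\|(I-P_1P_2P_3)\varphi_k\|^2\lesssim e_k^2$. The range of $P_1P_2P_3$ has dimension at most $Ck2^J\le Cne_k^2$. Each empirical coefficient in an orthonormal basis has variance at most $C/n$. So the fit for this $T$ has mean squared error $\lesssim e_k^2$.

Selecting $T$ adds $Cs\log p_n/n$, by Lemma 2 with constant lengths. Since $e_k/k$ is a power of $k$,
$$K^{-1}+\sum_{k\le n^{2/s}}k^{-2}e_k\lesssim n^{-\nu/(2\nu+1)}+n^{-2/s}.$$
Lemma 1 gives the bound. All matrices have size polynomial in $n$, which gives the running time. □

**Proof of Theorem 2(2).** The function $\eta_q=\log M_q$ is additive, and $|\eta_q|\le q$. By (9) with $\psi(u)=e^{qu}-1$, its $j$th component has Lipschitz constant at most $L_jqe^{2q}$. Some feasible $\eta_\beta$ is therefore uniformly within $qe^{2q}/n$ of $\eta_q$.

On the feasible range, the loss in (7) is $e^{Cq}$-Lipschitz in $\eta$. By symmetrization, contraction and the maximal inequality for $np+1$ bounded features, the expected excess risk over $\eta_q$ is at most $e^{Cq}\sqrt{\log p_n/n}$. Since $\Psi_q'(\eta_q)=M_q$ and $e^{-q}\le\Psi_q''\le e^q$, we get
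$$\mathrm E\|\widehat M_q-M_q\|^2\le e^{Cq}n^{-1/4}.\tag{11}$$
The Frank–Wolfe method solves (7) to accuracy $1/n$ in $ne^{Cq}$ steps. This is polynomial in $n$ for $q\le J_0$.

Put $v=e^{Y-1}\in[e^{-2},1]$. Then
$$e^{\mathrm ikY}=e^{\mathrm ik}v^{\mathrm ik}=e^{\mathrm ik}\sum_{l\ge0}\binom{\mathrm ik}l(v-1)^l .$$
On the complex disc $|v-1|<1$ we have $|v^{\mathrm ik}|\le e^{\pi k/2}$. Cauchy's estimate gives $|\binom{\mathrm ik}l|\le e^{\pi k/2}$. By (8) and (11),
$$(\mathrm E\|\widehat\varphi_k-\varphi_k\|^2)^{1/2}\le Ce^{\pi k/2}\{(1-e^{-2})^{J_0}+e^{CJ_0}n^{-1/8}\}.$$
Choose $c_1$ small, and then $c_2$ small. The right side is then at most $Cn^{-c}$ for all $k<2K$. Lemma 1 completes the proof. □

The last lemma embeds a product of univariate functions in the ES of a sum of independent risks. It uses no conjecture.

**Lemma 5.** *Fix $s,\nu,\gamma,\tau$, let $B$ be as in Theorem 3, and let $1\le m\le n^2$. There are a number $b_0$, a number $\delta\ge c(m+\log n)^{-\gamma}$, and a randomized map $Z\mapsto Y'$ on $\{\pm1\}$, all computable in time polynomial in $n$, with the following property.*

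*Let $|S|=s$ and $A(x)=\prod_{j\in S}a_j(x_j)$, where the $a_j$ are real and $\|a_j^{(l)}\|_\infty\le m^l$ for $0\le l\le\nu$. Then some $P\in\mathcal U_\gamma(s)$ satisfies:*

*(a) $\mathcal Q_\tau\equiv0$, and the conditional density is at least $c_\tau$ on $[-1/8,1/8]$;*

*(b) $\|\mathcal S_\tau-b_0-\delta A\|_\infty\le C\delta n^{-2}$;*

*(c) if $X$ is uniform and $\mathrm E[Z\mid X]=A(X)/2$, the law of $(Y',X)$ is within $Cn^{-2}$ of $P$ in total variation.*

**Proof of Theorem 3.** We turn the examples of each conjecture into pairs $(X,Z)$ as in Lemma 5(c).

For C1, fix a smooth $\zeta:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$. Put
$$a_j(x)=\sum_{l\le M}z_{jl}\,\zeta(Mx-l+1),$$
so that we may take $m=CM$. Given an example with input $I$, draw $X^j$ uniformly from $[(I_j-1)/M,I_j/M]$ for $j\le s$. Draw the other coordinates uniformly from $[0,1]$. Obtain $Z$ by multiplying the label by a conditionally independent sign with mean $\prod_{j\le s}\zeta(MX^j-I_j+1)$. Then $X$ is uniform and $\mathrm E[Z\mid X]=A(X)/2$. Map a fresh input to a test point $X_*$ in the same way.

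For C2, put $a_j(x)=2x-1$ and $m=2$. Given an example with input $b$, draw the $X^j$ independently with densities $1+b_j(2x-1)$, and let $Z$ be the label. Then $X$ is uniform. Given $X$, the $b_j$ are independent with means $2X^j-1$, so $\mathrm E[Z\mid X]=A(X)/2$. For a fresh input, draw $X_*^j$ uniformly from $[1/2,1]$ if $b_j=1$ and from $[0,1/2]$ otherwise.

In both cases $X_*$ is uniform, and the sign of $A(X_*)$ is the target. Moreover, $|A(X_*)|$ has a fixed law with no atom at zero.

Convert $n$ examples by Lemma 5, run the estimator, and output the sign of $\widehat{\mathcal S}_\tau(X_*)-b_0$. The converted sample is within $C/n$ of a sample from $P$ in total variation. For fixed $t>0$ and large $n$, the error probability is at most
$$\mathrm P(|A(X_*)|<t)+\frac{4R_\tau^2}{t^2\delta^2}+\frac Cn .$$
So the algorithm predicts whenever $\sup R_\tau=o(\delta)$.

For (1), suppose that $\sup R_\tau=O(n^{-\alpha})$ with $\alpha>2\gamma/s$. Choose $\beta$ with $\max(1,\gamma/\alpha)<\beta<s/2$, and put $n=\lfloor M^\beta\rfloor$. Then $\delta\ge cM^{-\gamma}$ and $n^{-\alpha}=o(\delta)$, which contradicts C1.

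For (2), we have $\delta\ge c(\log n)^{-\gamma}$. If the conclusion failed for every $s$, we could predict for every $s$ in time $O(p^{D'})$ with $D'$ independent of $s$. This contradicts C2. The last sentence of the theorem follows from Lemma 5(a). □

## 5 Conclusion

Diversification destroys the additivity of ES, but under A1 and A2 it does not change the minimax rate. Under two standard conjectures, it does change the rate that can be computed. In this setting, the additivity of ES assumed in [16] is needed for computation rather than for statistical accuracy.

Our matching polynomial-time bounds are for models without common shocks. The exact exponent for fixed $s$ is proved for uniform covariates and $\gamma=1$. It remains open for unknown designs and for $\gamma\ge2$.

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[2] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

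[3] S. Barendse. Efficiently weighted estimation of tail and interquantile expectations. Working paper, 2020.

[4] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.

[5] R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 20, 1992.

[6] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[7] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

[8] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

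[11] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 39, 2009.

[12] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47, 2018.

[13] H. U. Gerber. On additive premium calculation principles. *ASTIN Bulletin*, 7, 1974.

[14] X. He, K. M. Tan, and W.-X. Zhou. Robust estimation and inference for expected shortfall regression with many regressors. *J. R. Stat. Soc. B*, 85, 2023.

[15] H. Holzmann and A. Meister. Rate-optimal nonparametric estimation for random coefficient regression models. arXiv:1902.05261.

[16] T. Honda and P.-H. Peng. Expected shortfall regression for high-dimensional additive models. Discussion Paper 2025-01, Graduate School of Economics, Hitotsubashi University, 2025.

[17] H. Jiang and A. Guntuboyina. A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

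[18] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[19] Y. Li, S. Zhang, and X. He. Expected shortfall regression via optimization. arXiv:2602.18865.

[20] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 71, 2018.

[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[22] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13, 2012.

[23] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

[24] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance*, 26, 2002.

[25] Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.*, 47, 2019.

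[26] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[27] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[28] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62, 2015.

[29] M. Yu, K. M. Tan, H. J. Wang, and W.-X. Zhou. Deep neural expected shortfall regression with tail-robustness. arXiv:2511.08772.

[30] M. Yuan and D.-X. Zhou. Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.*, 44, 2016.

[31] S. Zhang, X. He, K. M. Tan, and W.-X. Zhou. High-dimensional expected shortfall regression. arXiv:2307.02695.

## 6 Appendix

**Proof of Lemma 1.** Put
$$H(t\mid x)=\mathrm E[h(t-Y)\mid X=x]=\sum_kh_ke^{\mathrm ikt}\,\overline{\varphi_k(x)} .$$
For $|t|\le1$ this is the expectation in (2). It is always Lipschitz in $t$.

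The distribution $h''$ is a periodic unit point mass plus a smooth function. Under A3($\gamma$) with $\gamma\ge2$, it follows that $\|H(\cdot\mid x)\|_{C^\gamma}\le C$.

The weights in (4) define the de la Vallée Poussin mean. Its uniform error is at most four times that of the best trigonometric approximation of degree $K$. By Jackson's theorem [8], this is at most $CK^{-\gamma}$. Restricting $t$ to the grid costs at most $1/n$. Hence, for all $x$ and $\tau$,
$$\tau|\widehat{\mathcal S}_\tau(x)-\mathcal S_\tau(x)|\le CK^{-\gamma}+n^{-1}+C\sum_{1\le k<2K}k^{-2}|\widehat\varphi_k(x)-\varphi_k(x)| .$$
Minkowski's inequality gives the result. □

**Proof of Lemma 2.** Put $W_f=|e^{\mathrm ikY}-f(X)|^2-|e^{\mathrm ikY}-\varphi_k(X)|^2$. Then $\mathrm EW_f=\|f-\varphi_k\|^2$, $|W_f|\le4$ and $\mathrm EW_f^2\le16\,\mathrm EW_f$.

By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$ the sample means satisfy
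$$|\overline W_f-\mathrm EW_f|\le\tfrac12\mathrm EW_f+C_0\{\operatorname{len}(f)+u\}/n\quad\text{for all }f .$$
On this event, the definition of $\widehat f$ gives, for every $f$,
$$\tfrac12\|\widehat f-\varphi_k\|^2\le\tfrac32\|f-\varphi_k\|^2+2C_0\{\operatorname{len}(f)+u\}/n .$$
Integrate over $u$. □

**Proof of Lemma 3.** Choose $u_l\in\mathcal N_l$ within $2^{-al}$ of $g/A$. Then $g=A\sum_{l\ge1}(u_l-u_{l-1})$, and $\|u_l-u_{l-1}\|_\infty\le C2^{-al}$.

Include each $l$ in $\Lambda$ independently with probability $\pi_l$, and take $u_l'=u_{l-1}$. Since $\sum\pi_l\le C\lambda A$, the set $\Lambda$ is finite almost surely and $\mathrm P(\Lambda\neq\emptyset)\le C\lambda A$. The resulting $d$ is unbiased, and its variance is at most
$$C\sum_{l:\pi_l<1}\frac{A^24^{-al}}{\pi_l}=\frac C{\lambda^2}\sum_{l:\pi_l<1}\pi_l2^l .$$
Finally, summing two geometric series gives
$$\sum_{l\ge1}\pi_l2^l=\sum_{l\ge1}\min\{2^l,\lambda A2^{-l(a-1/2)}\}\le C\theta(\lambda A).\qquad\square$$

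**Proof of Lemma 4.** By (3) and (9), $\varphi_k=\prod_{j\in T}f_j(x_j)$ with $|f_j|\le1$ and $\|f_j^{(\nu)}\|_\infty\le k^\nu$. The projection of $f_j$ on $\mathbb W_l$ thus has norm at most $C2^{-\nu l}$. Summing over $\sum l_j>J$ shows that, for $T'\subset T$,
$$\operatorname{dist}\Big(\prod_{j\in T'}f_j,\ \mathbb H(T')\Big)\lesssim2^{-\nu J}\le Ce_k .\tag{12}$$
This proves the case $b=3$. By symmetry, it remains to treat $b=1$.

Put $D=k^{\lfloor s/2\rfloor}2^J$ and $D'=k^{\lceil s/2\rceil}2^J$. Then
$$D\le\sqrt{DD'}\le ne_k^2\le n .$$
The squares of an orthonormal basis of $\mathbb W_l\subset\mathbb V_l$ sum to at most $Ck2^l$ at each point. Hence $\sup_x\|\phi(x)\|^2\lesssim D$ and $\sup_x\|\psi(x)\|^2\lesssim D'$. The vectors $\phi(X)$ and $\psi(X)$ are independent, and their second moment matrices are identities.

*A perturbation bound.* The common mean of $\widehat A_1$ and $\widehat A_2$ has rank at most one. Write it as $A=\alpha uv^*$, with unit vectors $u,v$ and $0\le\alpha\le1$. Put $E_j=\widehat A_j-A$. Then $\widehat A_1\widehat A_2^*=\alpha^2uu^*+N$, where
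$$\|N\|\le\alpha(\|E_1v\|+\|E_2v\|)+\|E_1E_2^*\| .$$
The second singular value of $\widehat A_1\widehat A_2^*$ is at most $\|N\|$. So $t=\|(I-\widehat u\widehat u^*)u\|$ satisfies $\alpha^2t\le2\|N\|$. Multiplying by $t\le1$ and solving the quadratic inequality gives
$$(\alpha t)^2\le4(\|E_1v\|+\|E_2v\|)^2+4\|E_1E_2^*\| .\tag{13}$$
A variance calculation gives $\mathrm E\|E_jv\|^2\lesssim D/n\le e_k^2$.

*The product term.* We use the matrix Bernstein inequality [26, Theorem 1.6] in the following form. Let $F$ be a random matrix of size polynomial in $n$, with $\|F\|\le b_F$ and $\|\mathrm EFF^*\|\vee\|\mathrm EF^*F\|\le v_F$. Then the mean of order $n$ independent copies is within $\lesssim\sqrt{v_F/n}+b_F/n$ of $\mathrm EF$, except with probability $n^{-C}$, for any fixed $C$.

Applying this to $e^{\mathrm ikY}\phi(X)\psi(X)^T$ and to $e^{\mathrm ikY}\phi(X)\psi(X)^T\psi(x)$ gives
$$\|E_2\|\lesssim\sqrt{D'/n},\qquad \sup_x\|E_2\psi(x)\|\lesssim\sqrt{DD'/n}+\sqrt D\,D'/n .$$
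The supremum follows from a union bound. Indeed, $E_2\psi$ is a polynomial of bounded degree on each of polynomially many boxes, so a bounded number of points per box controls it.

Now condition on such an $E_2$. The matrix $E_1E_2^*$ is the centered mean of copies of $F=e^{\mathrm ikY}\phi(X)\{E_2\psi(X)\}^*$. For this matrix,
$$v_F\lesssim D\|E_2\|^2\lesssim DD'/n,\qquad b_F\lesssim D\sqrt{D'/n}+DD'/n\le2\sqrt{DD'} .$$
Thus $\|E_1E_2^*\|\lesssim\sqrt{DD'}/n\le e_k^2$, except with probability $1/n$.

Since $\alpha t\le1$ and $1/n\le e_k^2$, (13) gives $\mathrm E(\alpha t)^2\lesssim e_k^2$. Finally,
$$\|(I-P_1)\varphi_k\|\le\alpha t+\|\varphi_k-\phi^TA\psi\|,$$
and the last term is $\lesssim e_k$ by (12). □

**Proof of Lemma 5.**

*Step 1: a law whose parity is hidden.* For an integer $G$, let $w_0$ be the probability vector
$$w_0(u)\propto\binom{2G}{G+u}\Big(\frac{\sin(u/2)}{u/2}\Big)^2,\qquad u\in\mathbb Z,\ |u|\le G .$$
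The second factor is summable, and the first is largest at zero. Hence $w_0(0)\ge c$ uniformly in $G$.

The second factor equals $\int_{-1}^1(1-|t|)e^{\mathrm iut}\,dt$. Writing $\widehat w_0(\omega)=\sum_uw_0(u)e^{\mathrm iu\omega}$, we therefore have
$$\widehat w_0(\omega)=C_G\int_{-1}^1(1-|t|)\cos^{2G}\Big(\frac{\omega+t}2\Big)dt\ge0,\qquad C_G\le4^G\Big/\binom{2G}G\le2G+1 .$$
If $\omega$ is at distance at least $\pi/2$ from $2\pi\mathbb Z$, then $\widehat w_0(\omega)\le(2G+1)\cos^{2G}(1/4)$.

Let $w$ be the convolution of $w_0$ with the centered Binomial$(2\nu,1/2)$ law, and put $\overline w(u)=(-1)^uw(u)$. Then $w$ is symmetric, is supported in $|u|\le G+\nu$, and has $w(0)\ge c$. Also,
$$\widehat w(\omega)=\cos^{2\nu}(\omega/2)\,\widehat w_0(\omega),\qquad \widehat{\overline w}(\omega)=\widehat w(\omega+\pi).$$
At least one of $\omega$ and $\omega+\pi$ is at distance at least $\pi/2$ from $2\pi\mathbb Z$. Taking $G=\lceil C\log n\rceil$ with $C$ large gives
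$$\|w*\overline w\|_1\le(4G+4\nu+1)(2G+1)\cos^{2G}(1/4)\le n^{-2\gamma-2}.\tag{14}$$
Since $\sum_u\overline w(u)=0$, the vector $w+a\overline w$ is a symmetric probability law whenever $|a|\le1$.

*Step 2: the model.* Put
$$\Delta=\frac1{8(s+1)(m+G+\nu+1)},\qquad \varepsilon=\min(\tau,1-\tau)\,\Delta^{\gamma-1}.$$
Let $\xi$ have a fixed smooth symmetric density supported in $[-1/4,1/4]$. Let $V$ have a smooth density that is supported in $[-1/2,1/2]$, is a positive constant on $[-1/4,1/4]$, and satisfies
$$(1-\varepsilon)\mathrm P(V\le0)+\varepsilon/2=\tau .$$
The required probability lies in $[\tau/2,(1+\tau)/2]$. We can therefore take this density to be a mixture of two densities that depend only on $\tau$. Let $\Xi$ equal $\Delta\xi$ with probability $\varepsilon$, and $V$ otherwise.

Given $X=x$, draw independently $\Xi$, $N_0\sim w+\overline w/2$, and $N_j\sim w+a_j(x_j)\overline w$ for $j\in S$. Put $U_0=\Delta N_0+\Xi$ and $U_j=\Delta N_j$. Then
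$$Y=\Delta N+\Xi,\qquad N=N_0+\sum_{j\in S}N_j,\qquad |\Delta N|\le1/8 .$$
Let $P$ be the resulting law with $X$ uniform. Assumption A1 holds with $r=0$.

The vector $\overline w$ is, up to sign, a vector of $\ell_1$ norm one convolved with $4^{-\nu}$ times a difference of order $2\nu$. Hence
$$\Big|\sum_u\overline w(u)\psi(\Delta u)\Big|\le\Delta^l\|\psi^{(l)}\|_\infty,\qquad1\le l\le\nu .$$
The $l$th derivative of $\mathrm E[\psi(U_j)\mid X^j=\cdot\,]$ is thus at most $(m\Delta)^l\|\psi^{(l)}\|_\infty$ in modulus. The function itself is at most $\Delta(G+\nu)\|\psi'\|_\infty$. So A2 holds with $L_j=1/\{8(s+1)\}$ and $L_0=5/8$.

For $\gamma\ge2$, the density of $\Xi$ has $C^{\gamma-2}$ norm at most $C(1+\varepsilon\Delta^{1-\gamma})\le B$. Convolution preserves this bound, which gives A3($\gamma$).

Given $X$, the variable $N$ is symmetric. The distribution function of $V$ is affine on $[-1/4,1/4]$. Hence $\mathrm P(Y\le0\mid X)=\tau$. The component $V$ bounds the conditional density from below on $[-1/8,1/8]$. This proves (a).

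*Step 3: simulation.* Put $W=w^{*(s+1)}$ and $\overline W=\overline w^{*(s+1)}$, so that $\overline W(u)=(-1)^uW(u)$. Expand the convolution that gives the conditional law of $N$. Every mixed term contains $w*\overline w$. By (14),
$$\big\|\operatorname{Law}(N\mid X=x)-W-\tfrac12A(x)\overline W\big\|_1\le2^{s+1}n^{-2\gamma-2}.\tag{15}$$
Given $Z$, draw $N'\sim W+Z\overline W$ and put $Y'=\Delta N'+\Xi$. This uses neither $S$ nor the $a_j$. It takes time polynomial in $n$, with a degree that does not depend on $s$. Given $X$, the law of $N'$ is $W+A(X)\overline W/2$, so (15) proves (c).

*Step 4: the expected shortfall.* By (a), $\tau\mathcal S_\tau(x)=-\mathrm E[(-Y)_+\mid X=x]$. The map $t\mapsto\mathrm E(-V-t)_+$ is quadratic on $[-1/8,1/8]$. The vector $\overline W$ annihilates quadratics, because its transform vanishes to order at least 4 at zero. By (15) and the symmetry of $\overline W$ and $\xi$,
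$$\mathcal S_\tau(x)=b_0+\delta A(x)+O(n^{-2\gamma-2}),\qquad \delta=\frac{\varepsilon\Delta\kappa}{4\tau},\qquad \kappa=-\sum_u\overline W(u)\,\mathrm E|u+\xi| ,$$
where $b_0=-\tau^{-1}\sum_uW(u)\,\mathrm E(-\Delta u-\Xi)_+$.

It remains to bound $\kappa$ from below. Fejér's identity states that
$$|u|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos u\omega}{1-\cos\omega}\,d\omega .$$
The transform of $\overline W$ is nonnegative and vanishes at zero. Therefore
$$-\sum_u|u|\,\overline W(u)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\widehat{\overline W}(\omega)}{1-\cos\omega}\,d\omega\ge\frac{W(0)}2 .$$
We have $\mathrm E|u+\xi|=|u|$ for integers $u\ne0$, and $\mathrm E|\xi|\le1/4$. It follows that
$$\kappa\ge W(0)/4\ge w(0)^{s+1}/4\ge c .$$
Hence $\delta\ge c\Delta^\gamma\ge c(m+\log n)^{-\gamma}\ge cn^{-2\gamma}$. This proves the bound on $\delta$ and part (b). □
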